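\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\He}{\mathrm{He}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\al}{\mathrm{al}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\aip}[1]{\langle\!\langle #1\rangle\!\rangle}

\title{Estimating Independent Components under Adversarial Perturbations:\\ A Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

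\begin{abstract}
We determine how far an adversary must move every sample in order to hide the independent components of a high-dimensional distribution. The clean samples are $As$, where $A$ is an unknown invertible matrix and $s\in\R^n$ has independent subgaussian coordinates with unknown laws. Let $\Delta$ be the quadratic Wasserstein distance from $s$ to the nearest Gaussian. An adversary who can move $s$ by a little more than $\Delta$ can make the data Gaussian, and then no estimator can separate the sources. We prove that no cheaper attack exists, even against efficient learners. If the mean squared perturbation of $s$ is at most $\Delta^2-\eps n$, a polynomial-time algorithm finds signals that have constant correlation with a constant fraction of the sources. For binary sources, every sample may be moved by any fraction of its length below $\sqrt{1-2/\pi}\approx0.603$, and this constant is exact. The algorithm replaces the cumulant tensors, which such an adversary overwhelms, by the Hermite coefficients of a polynomial denoiser.

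For sources with kurtosis bounded away from that of a Gaussian, we also estimate $A$ in polynomial time with the optimal relative Frobenius error $O(\kappa\delta)$. Here $\delta$ is the size of the perturbations in $\ell_q$, and $\kappa=\|A^{-1}\|_{q\to2}$.
\end{abstract}

\section{Introduction}

Data that has been stored at low precision, or deliberately altered to defeat a learner, is slightly wrong in every sample. Awasthi, Chen and Vijayaraghavan \cite{ACV} studied this situation in the \emph{adversarial perturbation model}, and found its cost for estimating a principal subspace up to logarithmic factors. The question behind their work is how much perturbation the hidden linear structure of a data set can survive.

Second moments expose only part of that structure, since they determine a linear model only up to a rotation. Finding the rotation is the problem of independent component analysis (ICA). We locate the exact perturbation size at which ICA becomes impossible, and give an efficient algorithm that works all the way up to it.

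\paragraph{Adversarial Perturbation model.}
Let $\mathcal N_K$ be the set of laws on $\R$ with mean $0$, variance $1$ and $\E e^{tx}\le e^{K^2t^2/2}$ for all $t$. The unknowns are $\nu_1,\dots,\nu_n\in\mathcal N_K$ and an invertible $A\in\R^{n\times n}$.
\begin{enumerate}
\item Source vectors $s_1,\dots,s_m\in\R^n$ are drawn independently from $\nu_1\otimes\dots\otimes\nu_n$.
\item An adversary who knows $A$ and all the $s_j$ gives the learner points $Y_j$ with $\|Y_j-As_j\|_q\le\delta$.
\end{enumerate}

\paragraph{Warm up: Binary sources.}
Let $A$ be a random orthogonal matrix and let $s$ be uniform on $\{\pm1\}^n$. The adversary can write $s=\mathrm{sign}(g)$ for a standard Gaussian vector $g$, and report $\sqrt{2/\pi}\,Ag$. This moves the sample by about $\sqrt{(1-2/\pi)n}$ and makes it independent of $A$.

Much cheaper attacks already break the usual analyses. Suppose the adversary fixes $n^{3/2}$ random vectors of length $0.01\sqrt n$ and adds one of them, with a random sign, to each sample. Viewed as an $n^2\times n^2$ matrix, the fourth cumulant tensor then changes by order $n^{5/4}$ in Frobenius norm and $\sqrt n$ in spectral norm. For the clean tensor these norms have order $\sqrt n$ and $1$.

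\paragraph{The parameters $\kappa$ and $\Delta$.}
As in \cite{ACV}, the norm enters through a $q\to2$ operator norm. With $\kappa=\|A^{-1}\|_{q\to2}$ we have
\begin{equation}\label{eq:rho}
\rho^2:=\frac1m\sum_j\|A^{-1}Y_j-s_j\|_2^2\le\kappa^2\delta^2 .
\end{equation}
Our upper bounds use only \eqref{eq:rho}, so they hold for every norm and for budgets imposed on average. The cost of the Gaussian attack is
\[
\Delta^2=\sum_{i=1}^n d(\nu_i)^2,\qquad d(\nu)=\min_{t\ge0}W_2\big(\nu,N(0,t)\big).
\]
Equivalently, $\Delta$ is the $W_2$ distance from the source vector to the set of all Gaussians on $\R^n$.

\subsection{Our Results}

An \emph{estimate of the sources} is a sequence $\hat s_1,\dots,\hat s_m\in\R^n$ with $\frac1m\sum_j\hat s_j\hat s_j^\top=I$. Its \emph{overlap} is
\[
\ov(s,\hat s)=\frac1n\sum_{i,l=1}^n\Big(\frac1m\sum_j s_j(i)\,\hat s_j(l)\Big)^4 .
\]
The overlap is about $1$ for a signed permutation of the sources and about $3/n$ for a random rotation of them. It is $\Omega(1)$ exactly when $\Omega(n)$ of the sources each have correlation $\Omega(1)$ with some estimated signal. We call this \emph{weak recovery}.

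\begin{theorem}[Algorithm]\label{thm:main}
For all $\eps>0$ and $K\ge1$ there are $c,\beta>0$ and a randomized polynomial-time algorithm with the following guarantee for all large $n$. If $m\ge n^c$ and
\[
\kappa^2\delta^2\le\Delta^2-\eps n,
\]
then from $Y_1,\dots,Y_m$ alone it computes an estimate with $\E\,\ov(s,\hat s)\ge\beta$. If $A$ is orthogonal, it also computes an orthogonal $Q$ with $\E\sum_{i,l}(A^\top Q)_{il}^4\ge\beta n$.
\end{theorem}

There is no assumption on the condition number of $A$ or on any particular cumulant, and many of the sources may be Gaussian. The hypothesis is the best possible for every choice of source laws.

\begin{theorem}[Lower Bound]\label{thm:lower}
For all $\eps>0$ and $K\ge 1$ there is $c>0$ such that the following holds for any $\nu_1,\dots,\nu_n\in\mathcal N_K$. Let $q=2$, $\delta^2\ge\Delta^2+\eps n$ and $n\le m\le e^{cn}$. There are a random orthogonal $A$ (so $\kappa=1$) and an adversary against which every estimator has $\E\,\ov(s,\hat s)=O_{\eps,K}(n^{-1/2})$.
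\end{theorem}

Further below the threshold one wants an accurate estimate of $A$. Let $\err(A,\hat A)=\min_P\|A^{-1}\hat A-P\|_F$, where $P$ ranges over signed permutation matrices.

\begin{theorem}[Optimal error]\label{thm:error}
Suppose every source has $|\E x^4-3|\ge\gamma$, where $\gamma\in(0,1]$. There is an algorithm that uses $\mathrm{poly}(n,1/\gamma,1/\eps)$ samples and time and, with probability $0.9$, returns $\hat A$ with
\[
\err(A,\hat A)\le O_K(\kappa\delta/\gamma)+\eps .
\]
\end{theorem}

The trivial error is $\sqrt n$, so this bound is informative up to $\kappa\delta\asymp\sqrt n$. Proposition~\ref{prop:instance} shows that the dependence on $\kappa\delta$ is optimal.

\paragraph{Discussion of the characterization.}
Theorems~\ref{thm:main} and~\ref{thm:lower} show that the statistical and polynomial-time thresholds for weak recovery coincide. The value of $\Delta^2/n$ is $1-2/\pi$ for binary sources and $1-3/\pi$ for uniform ones. For low-precision data take $q=\infty$ and $A$ orthogonal, so that $\kappa=\sqrt n$. Binary sources then tolerate an adversarial error of $0.6$ in every coordinate of every sample, in any dimension. This covers rounding the data to integers, and it needs no sparsity of the components.

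We note two limitations. The constants $c$ and $\beta$ in Theorem~\ref{thm:main} come from a compactness argument and are not explicit. Also, the threshold is exact for Euclidean perturbations of the source vector; for other norms we claim only that the condition is sufficient.

\paragraph{Comparison to Prior Work and Related Work.}
Beyond \cite{ACV}, perturbations of all samples have been studied as Wasserstein contamination, for means, covariances, regression, principal components and distribution learning \cite{CD,NGS,PP}. Efficient ICA is known for clean data \cite{FJK,NR}, under independent Gaussian noise \cite{AGMS,GVX}, and when a small fraction of the samples are outliers \cite{KS,JKV}. In our model no sample is clean and the noise may depend on the signal. Buchholz and Sch\"olkopf \cite{BS} prove approximate identifiability of $A$ from $As+h(s)$ for a small nonlinearity $h$. The $W_2$ distance to a Gaussian was recently proposed as an objective function for ICA \cite{JBB,LAH}. We know of no earlier proof that recovery is possible up to $\Delta$, even with unlimited computation.

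We borrow several ideas. Certifiable moment bounds, and relaxations with variables for the clean samples, come from \cite{KS,HL}. Rounding by a Gaussian contraction after controlling a flattening comes from \cite{MSS,SS}. That a very noisy observation removes most correlations from a measure is the principle of \cite{Eldan,EM}. The link between low-degree denoising and cumulants appears in \cite{SW}. The main new step is to show that a polynomial denoiser either reveals the components or proves that the data has conditionally Gaussian marginals along them.

\section{Preliminaries}

\paragraph{Arrays.}
An \emph{array} $V=(V_j)_{j\le m}$ assigns a vector or tensor to each sample. We write $\hE$ for the average over $j$, and set
\[
\aip{V,V'}=\tfrac1n\hE\ip{V_j,V'_j},\qquad \|V\|^2=\aip{V,V}.
\]
If the entries depend on an auxiliary vector $G\sim N(0,I_n)$, these expressions also average over $G$. A norm without a subscript always means this array norm. Matrices act on arrays sample by sample. An array is \emph{isotropic} if $\hE V_jV_j^\top=I$. For $m\ge n$ we can always factor the data as $Y=\hat LW$ with $W$ isotropic. A \emph{contraction} is a matrix with $\|C\|_\op\le1$.

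\paragraph{Tensors.}
We write $T(x,y,\dots)$ for the contraction of some modes of $T$ with $x,y,\dots$. The \emph{flattening} of a symmetric tensor of order $k$ is its reshaping as an $n\times n^{k-1}$ matrix. The Hermite tensors are defined by $\sum_k\ip{\He_k(x),w^{\otimes k}}/k!=\exp(\ip{x,w}-\|w\|_2^2/2)$. They satisfy
\begin{align}
\sigma^p\ip{\He_p(x/\sigma+G),w^{\otimes p}}&=\sum_{k=0}^p\binom pk\sigma^k\ip{x,w}^{p-k}\ip{\He_k(G),w^{\otimes k}},\label{eq:shift}\\
\E\|H(G)\|_2^2&=\sum_k\|\E[H(G)\otimes\He_k(G)]\|_F^2/k!\label{eq:parseval}
\end{align}
for every polynomial map $H$.

\paragraph{Pseudo-expectations.}
A pseudo-expectation $\pE$ of degree $2t$ is a linear functional on polynomials of degree at most $2t$ with $\pE1=1$ and $\pE p^2\ge0$. It satisfies a constraint $g\ge0$ if $\pE gp^2\ge0$, and a constraint $g=0$ if $\pE gp=0$, whenever the degrees permit. For constant $t$ and bounded variables, one can optimize over pseudo-expectations by semidefinite programming. As is customary, we treat convex programs and eigenvector computations as solved exactly.

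\section{Computational Upper Bound}\label{sec:upper}

We prove the following statement, in which $A$ no longer appears.

\begin{theorem}\label{thm:core}
For all $\eps\in(0,1)$ and $K\ge 1$ there are $D,c,\beta>0$ such that, for large $n$ and $m\ge n^c$, the following holds with probability $0.99$ over $s$. For every array $V^0$ with $\|V^0\|^2\le5$ and every contraction $C$ with
\[
\|s-CV^0\|^2\le\Delta^2/n-\eps,
\]
Algorithm~1 on input $V^0$ runs in polynomial time and returns an orthogonal $Q$ with $\E\sum_{i,l}(CQ)_{il}^4\ge\beta n$.
\end{theorem}

The algorithm adds heavy Gaussian noise to the data and predicts the data from the noisy copy by polynomial regression. The true sources cannot be predicted through so much noise, so anything that can be predicted is safe to subtract. When little is left to predict, the Hermite coefficients of the predictor take over the role of cumulants. By \eqref{eq:parseval} they have Frobenius norm $O(\sqrt n)$ on average, whatever the adversary has done.

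There is one complication. The adversary may use a mixture of Gaussians with different covariances, whose marginals are non-Gaussian in many useless directions. We therefore repeat the regression several times, giving it a short description of each sample's apparent covariance as side information.

\paragraph{Parameters.}
Set $\tau=\eps/20$, $a^2=10K^2/\tau$ and $b=b_0K^2/\tau^2$ for a large absolute constant $b_0$. These do not depend on the degree $D$. Given $D$, set
\[
\sigma=aD^{D+1},\qquad \eta=(16aD\sigma^2)^{-2},\qquad \zeta=\sigma^{-3D-3}.
\]
Let $\cK$ be the set of arrays $V$ such that $\hE\,\pE\ip{V_j,x}^{2t}\le(bt)^t$ for all $1\le t\le D$ and all degree-$2t$ pseudo-expectations satisfying $\|x\|_2^2=1$. The function $z\mapsto\pE\ip{z,x}^{2t}$ has a positive semidefinite Hessian. Hence $\cK$ is convex, has a semidefinite separation oracle, and admits efficient Euclidean projection. It is invariant under orthogonal matrices, so by convexity every contraction maps $\cK$ into itself.

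\paragraph{Algorithm 1.}
Let $V$ be the projection of $V^0$ onto $\cK$. For $r=1,\dots,D$, perform Steps 1--3.
\begin{enumerate}
\item \emph{Regress.} Let $\varphi_j$ be the vector of all monomials of degree at most $D$ in the entries of $V_j+\sigma G$ and $M^1_j,\dots,M^{r-1}_j$. Find the matrix $\Theta$ minimizing
\[
\hE\,\E_G\|V_j-\Theta\varphi_j\|_2^2+n^{-2}\|\Theta\|_F^2 .
\]
Put $H_j=\Theta\varphi_j$ and $\Gamma^r_{k,j}=\E_G[H_j\otimes\He_k(G)]$ for $0\le k\le D$. The Gaussian integrals are computed exactly.

\item \emph{Clean.} If $\|H\|>a/\sigma$, replace $V$ by the projection of $V-\Gamma_0^r$ onto $\cK$. Then discard all the matrices $M$ and restart from $r=1$.

\item \emph{Record side information.} Let $S^r_j$ be the symmetric part of the matrix $\sigma\Gamma^r_{1,j}$. Let $E_1,\dots,E_d$, with $d=\lceil\eta n\rceil$, be the top orthonormal eigenvectors of $\hE\,S^r_j\otimes S^r_j$, viewed as an operator on symmetric matrices. Let $N^r_j$ be the part of $S^r_j$ orthogonal to them. Put $L^r_j=\sum_{l}z_{jl}E'_l$, where $z_{jl}$ is $\ip{S^r_j,E_l}$ rounded to an integer and $E'_l$ is $E_l$ with entries rounded to multiples of $n^{-3}$. Obtain $M^r_j$ by clipping the eigenvalues of $L^r_j$ to $[-r,r]$.
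\end{enumerate}
After $D$ consecutive rounds without a restart, choose $r,k\in[D]$ uniformly. If $k=1$, let $T=\hE\,N_j^r\otimes N_j^r$. Otherwise let $T=\Gamma^r_{k,j}$, where $j$ is drawn with probability proportional to $\|\Gamma^r_{k,j}\|_F$. Apply the procedure of Lemma~\ref{lem:round} to $T$ with $\xi=\zeta\sqrt\eta/(2a^2)$, and return the result.

\medskip
By \eqref{eq:parseval}, whenever Step 3 is reached we have
\begin{equation}\label{eq:sizes}
\|\Gamma^r_k\|\le\sqrt{k!}\,a/\sigma\le1,\qquad \|S^r\|\le a,\qquad \|S^r-N^r-L^r\|\le\sqrt{d/4n}+o(1)\le\sqrt\eta .
\end{equation}

The algorithm does not see $C$. In the analysis we may therefore shrink and round $C$ to a contraction with entries in $n^{-4}\mathbb Z$, moving it by $O(n^{-2})$ in operator norm. This changes $\sum(CQ)_{il}^4$ by $o(1)$ and at worst replaces $\eps$ by $3\eps/4$ in the hypothesis. From now on $C$ has this form. Let $w_1,\dots,w_n$ be its rows. For a tensor $T$ of order $k$, define its \emph{diagonal} and its \emph{alignment} by
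\[
T[i]=\ip{T,w_i^{\otimes k}},\qquad \al(T)=\frac{\sum_i|T[i]|}{\sqrt n\,\|T\|_F}.
\]
Since $C^{\otimes k}$ is a contraction, $\sum_iT[i]^2\le\|T\|_F^2$, and so $\al(T)\le1$. We write $\E_{ij}$ for the average over $i\in[n]$ and $j\in[m]$.

The analysis rests on four lemmas, proved in Appendices~\ref{app:clean}--\ref{app:round}. The first says that the noisy copy and the side information reveal almost nothing about the sources. Let $f_1,f_2,\dots$ enumerate the functions $\cos(\omega x)$ and $\sin(\omega x)$ with $\omega$ rational.

\begin{lemma}\label{lem:event}
For each $D$ there is $c$ such that, for large $n$ and $m\ge n^c$, the following hold with probability $0.99$, simultaneously for all $V^0$ and $C$.
\begin{enumerate}
\item[(a)] $s/\tau\in\cK$ and $\|\hE s_js_j^\top-I\|_\op\le1/n$.
\item[(b)] Every predictor $H$ computed in Step 1 satisfies $2\aip{s,CH}-\|CH\|^2\le10K^2/\sigma^2$.
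\item[(c)] At termination, for every $l\le D$ and every monomial $\phi$ of degree at most $D$,
\[
\frac1n\sum_i\Big|\hE\big[\big(f_l(s_j(i))-\textstyle\int f_l\,d\nu_i\big)\,\phi(M^1_j[i],\dots,M^D_j[i])\big]\Big|\le 2/D .
\]
\end{enumerate}
\end{lemma}

The second says that cleaning keeps the data below the threshold.

\begin{lemma}\label{lem:clean}
The algorithm restarts at most $5\sigma^2/a^2$ times. On the event of Lemma~\ref{lem:event}, the final array satisfies $\|s-CV\|^2\le\Delta^2/n-\eps/2$.
\end{lemma}

The third is the central step, and is where the value of $\Delta$ matters.

\begin{lemma}\label{lem:diag}
There is $D=D(\eps,K)$ such that, for large $n$ and on the event of Lemma~\ref{lem:event}, some round $r$ of the final pass has
\[
\E_{ij}\,N^r_j[i]^2>\zeta\qquad\text{or}\qquad \E_{ij}\,|\Gamma^r_{k,j}[i]|>\zeta\ \text{ for some }2\le k\le D .
\]
\end{lemma}

The last decomposes a tensor that has only a small constant correlation with the signal.

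\begin{lemma}\label{lem:round}
For each $k\ge3$ and $\xi\in(0,1)$ there are $\beta'>0$ and a randomized polynomial-time procedure that maps any tensor $T$ of order $k$ with $\al(T)\ge\xi$ to an orthogonal $Q$ with $\E\sum_{i,l}(CQ)_{il}^4\ge\beta'n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Take $D$ from Lemma~\ref{lem:diag}. The running time is polynomial by Lemma~\ref{lem:clean}.

In the first case of Lemma~\ref{lem:diag}, consider $T=\hE N^r_j\otimes N^r_j$. As an operator it is positive semidefinite, with trace at most $a^2n$ and eigenvalues at most $a^2n/d\le a^2/\eta$. Thus $\|T\|_F^2\le a^4n/\eta$. Since $\sum_iT[i]>\zeta n$, we get $\al(T)\ge\zeta\sqrt\eta/a^2$.

In the second case, the sampling rule for $j$ gives
\[
\E\,\al(\Gamma^r_{k,j})=\frac{\hE\sum_i|\Gamma^r_{k,j}[i]|}{\sqrt n\,\hE\|\Gamma^r_{k,j}\|_F}\ge\frac{\zeta}{\|\Gamma^r_k\|}\ge\zeta .
\]
So the alignment is at least $\zeta/2$ with probability at least $\zeta/2$.

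In either case, with probability at least $\zeta/(2D^2)$ the chosen tensor has alignment at least $\xi$. Its order is at least $3$, so Lemma~\ref{lem:round} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Factor $Y=\hat LW$ with $W$ isotropic, run Algorithm~1 on $W$, and return $\hat s=Q^\top W$. Let $C_0=\hE s_jW_j^\top$. Then $C_0W$ is the least-squares linear fit of $s$ by $W$, and $A^{-1}Y$ is another linear function of $W$. Hence
\[
\|s-C_0W\|^2\le\rho^2/n\le\Delta^2/n-\eps .
\]
By Lemma~\ref{lem:event}(a), $C=C_0/(1+1/n)$ is a contraction, and it satisfies the hypothesis of Theorem~\ref{thm:core} with $\eps/2$. Since $\hE s_j\hat s_j^\top=C_0Q$, the first claim follows. For orthogonal $A$, apply Theorem~\ref{thm:core} again with $V^0=Y$ and $C=A^\top$. Here $\|Y\|\le\|s\|+1\le\sqrt5$.
\end{proof}

\section{Statistical Lower Bound and Instance-Optimality}

\paragraph{Construction.}
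Write $s_j(i)=F_i(g_j(i))$, where $F_i$ is nondecreasing and the $g_j$ are independent standard Gaussian vectors. The adversary can sample $g_j$ given $s_j$. Put $c_i=\E[gF_i(g)]\in(0,1]$. Monotone couplings are optimal on the line, so $W_2^2(\nu_i,N(0,t^2))=1-2tc_i+t^2$ and $d(\nu_i)^2=1-c_i^2$.

Round each $c_i$ up to a multiple of $\sqrt\eps/2$, and let $\Lambda$ be the diagonal matrix of the rounded values. Group the coordinates into $O_\eps(1)$ blocks according to these values. Let $A$ be block diagonal with independent Haar orthogonal blocks. The adversary reports $Y_j=A\Lambda g_j$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The cost $\|s_j-\Lambda g_j\|_2^2$ is a sum of independent subexponential terms, with total mean at most $\Delta^2+\eps n/4$. By Bernstein's inequality, all $m$ samples are within budget except with probability $e^{-cn}$. On the exceptional event the adversary does nothing. The overlap has bounded second moment, so this event contributes $e^{-\Omega(n)}$, and we may analyze the unmodified attack.

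Since $A$ commutes with $\Lambda$, observing $Y$ is the same as observing the vectors $h_j=Ag_j$, which are independent of $A$. Draw an independent copy $A'$ of $A$, and let $s'_j(i)=F_i((A'^\top h_j)(i))$. Given $Y$, the arrays $s$ and $s'$ are independent and identically distributed.

Let $\mathbf s_i,\mathbf s'_i,\hat{\mathbf s}_i\in\R^m$ list the $i$th coordinates of the three arrays, scaled by $m^{-1/2}$. The $\hat{\mathbf s}_l$ are orthonormal, so conditioning on $Y$ and applying Cauchy--Schwarz gives
\[
\E\,\ov(s,\hat s)=\frac1n\,\E\Big\langle\sum_i\mathbf s_i^{\otimes4},\sum_l\hat{\mathbf s}_l^{\otimes4}\Big\rangle\le\frac1{\sqrt n}\Big(\E\sum_{i,l}\ip{\mathbf s_i,\mathbf s'_l}^4\Big)^{1/2}.
\]
Given $A$ and $A'$, the quantity $\ip{\mathbf s_i,\mathbf s'_l}$ is an average of $m$ independent terms with bounded fourth moments. Expanding $F_i$ and $F_l$ in Hermite polynomials shows that its mean is at most $|(A^\top A')_{il}|$ in absolute value. The fourth powers of the entries of a Haar orthogonal matrix have expected sum at most $3$, in any dimension. The last expectation is therefore $O_\eps(1)+O_K(n^2/m^2)$.
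\end{proof}

\begin{proposition}\label{prop:instance}
In each case below there is a matrix $A'$ such that, with probability $0.99$, $A's$ is a $\delta$-perturbation of $As$, and every $\hat A$ has error at least $e$ for $A$ or for $A'$.
\begin{enumerate}
\item[(i)] $A$ and $q$ are arbitrary, $\kappa\delta\le1/4$, and $e=\kappa\delta/(3\ell)$. Here $\ell=K\sqrt{2\log(200m)}$, or $\ell$ is any almost sure bound on the sources.
\item[(ii)] $A$ is orthogonal, $q=2$, $\delta\le\sqrt n/2$, $\log m=o(n)$, $n$ is large, and $e=\delta/6$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Choose $y$ with $\|y\|_q=1$ and $\|A^{-1}y\|_2=\kappa$. Obtain $A'$ by adding $\delta y/\ell$ to the first column of $A$. With probability $0.99$ all $|s_j(1)|\le\ell$, so the perturbation is within budget. We have $A^{-1}A'=I+E$ with $\|E\|_F=3e\le1/4$. If both errors were below $e$, there would be signed permutations with $\|P-(I+E)P'\|_F<e+\frac54e$. But this norm equals $3e$ if $P=P'$ and is at least $2-3e$ otherwise.

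(ii) Take $A'=(1+t)A$ with $t=\delta/(2\sqrt n)$. With high probability all $\|s_j\|_2\le2\sqrt n$. The Frobenius norms of $A^{-1}\hat A$ and $A'^{-1}\hat A$ differ by a factor $1+t$, so they cannot both be within $t\sqrt n/3$ of $\sqrt n$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AGMS} S.~Arora, R.~Ge, A.~Moitra, S.~Sachdeva. Provable ICA with unknown Gaussian noise, with implications for Gaussian mixtures and autoencoders. NeurIPS 2012.
\bibitem{ACV} P.~Awasthi, X.~Chen, A.~Vijayaraghavan. Estimating principal components under adversarial perturbations. COLT 2020.
\bibitem{BS} S.~Buchholz, B.~Sch\"olkopf. Robustness of nonlinear representation learning. ICML 2024.
\bibitem{CD} P.~Chao, E.~Dobriban. Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853.
\bibitem{EM} A.~El Alaoui, A.~Montanari. An information-theoretic view of stochastic localization. IEEE Trans.\ Inform.\ Theory, 2022.
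\bibitem{Eldan} R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab.\ Theory Related Fields, 2020.
\bibitem{FJK} A.~Frieze, M.~Jerrum, R.~Kannan. Learning linear transformations. FOCS 1996.
\bibitem{FK} A.~Frieze, R.~Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.
\bibitem{GVX} N.~Goyal, S.~Vempala, Y.~Xiao. Fourier PCA and robust tensor decomposition. STOC 2014.
\bibitem{HL} S.~Hopkins, J.~Li. Mixture models, robustness, and sum of squares proofs. STOC 2018.
\bibitem{JBB} A.~Jha, M.~Besserve, S.~Buchholz. Linear independent component analysis via optimal transport. arXiv:2607.14081.
\bibitem{JKV} H.~Jia, P.~Kothari, S.~Vempala. Beyond moments: robustly learning affine transformations with asymptotically optimal error. FOCS 2023.
\bibitem{Kanungo} T.~Kanungo, D.~Mount, N.~Netanyahu, C.~Piatko, R.~Silverman, A.~Wu. A local search approximation algorithm for $k$-means clustering. Comput.\ Geom., 2004.
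\bibitem{KS} P.~Kothari, D.~Steurer. Outlier-robust moment-estimation via sum-of-squares. arXiv:1711.11581.
\bibitem{LAH} F.~Laplante, C.~Ambroise, P.~Humbert. Contrast-free ICA and causal inference via Wasserstein distances to the Gaussian. arXiv:2607.12832.
\bibitem{MSS} T.~Ma, J.~Shi, D.~Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS 2016.
\bibitem{NR} P.~Nguyen, O.~Regev. Learning a parallelepiped: cryptanalysis of GGH and NTRU signatures. Eurocrypt 2006.
\bibitem{NGS} S.~Nietert, Z.~Goldfeld, S.~Shafiee. Robust distribution learning with local and global adversarial corruptions. COLT 2024.
\bibitem{PP} T.~Pittas, A.~Pensia. Optimal robust estimation under local and global corruptions: stronger adversary and smaller error. arXiv:2410.17230.
\bibitem{SS} T.~Schramm, D.~Steurer. Fast and robust tensor decomposition with applications to dictionary learning. COLT 2017.
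\bibitem{SW} T.~Schramm, A.~Wein. Computational barriers to estimation from low-degree polynomials. Ann.\ Statist., 2022.
\bibitem{Tropp} J.~Tropp. User-friendly tail bounds for sums of random matrices. Found.\ Comput.\ Math., 2012.
\end{thebibliography}

\appendix

\section{Cleaning the Data [Proofs of Lemmas~\ref{lem:event} and~\ref{lem:clean}]}\label{app:clean}

We begin with facts that hold on every run. The normal equations of Step 1 are
\begin{equation}\label{eq:normal}
\hE\,\E_G\,(V_j-H_j)\varphi_j^\top=n^{-2}\Theta .
\end{equation}
They give $\hE\,\E_G(V_j-H_j)H_j^\top=n^{-2}\Theta\Theta^\top\succeq0$. So for every matrix $B$,
\begin{equation}\label{eq:pyth}
\|B(V-H)\|^2\le\|BV\|^2-\|BH\|^2 .
\end{equation}
Since $\Gamma_0^r=\E_GH$, Jensen's inequality gives $\|V-\Gamma_0^r\|^2\le\|V\|^2-\|H\|^2$. Projection onto $\cK$ does not increase the norm, because $0\in\cK$. Hence $\|V\|^2\le5$ throughout, and there are at most $5\sigma^2/a^2$ restarts. Comparing with $\Theta=0$ gives $\|\Theta\|_F^2\le5n^3$.

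\begin{proof}[Proof of Lemma~\ref{lem:event}]
(a) Let $s_1'$ be an independent copy of $s_1$. By convexity, $\E\,\pE\ip{s_1,x}^{2t}\le\E\,\pE\ip{s_1-s_1',x}^{2t}$. The polynomial $\E\ip{s_1-s_1',x}^{2t}$ contains only squared monomials. By the subgaussian moment bounds, its coefficients are at most those of $(O(K))^{2t}\E\ip{G,x}^{2t}$. Its pseudo-expectation is therefore at most $(O(K^2t))^t$. For large $c$, Chebyshev's inequality shows that all empirical mixed moments of degree at most $2D$ are within $n^{-2D-2}$ of their means, with probability $1-o(1)$. Every pseudo-moment on the sphere has absolute value at most $1$, so (a) follows.

\emph{Short descriptions.} Put $\ell=mn/\sigma^2$. In each execution of Step 3, Cauchy--Schwarz and \eqref{eq:sizes} give
\[
\sum_{j,l}|z_{jl}|\le md/2+am\sqrt{dn}.
\]
An integer $z$ can be written with $|z|+2$ bits, so these integers take at most $8a\sqrt\eta\,mn=\ell/(2D)$ bits. The matrices $E'_l$ and $C$ take $n^{O(1)}$ bits. Since $V\in\cK$ and $\|M^r_j\|_\op\le D$, we have $\hE\,\E_G\|\varphi_j\|_2^2\le n^{O(D)}$. We can thus round $\Theta$ to a matrix $\Theta'$ described by $n^{O(D)}$ bits, so that $H'=\Theta'\varphi$ has $\|H-H'\|\le1/n$.

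For large $c$, it follows that $C$, $\Theta'$ and all the current matrices $M^r_j$ are determined by one string of at most $\ell$ bits. We take union bounds over such strings.

(b) A fixed string determines maps $h_j:\R^n\to\R^n$ such that $CH'_j=h_j(V_j+\sigma G)$. Define
\[
\psi_j(\theta)=\frac{2\ip{s_j,h_j(\theta)}-\|h_j(\theta)\|_2^2}{2K^2}.
\]
For every $\theta$, subgaussianity gives $\E_{s_j}e^{\psi_j(\theta)}\le1$. Hence $\prod_j\E_Ge^{\psi_j(\sigma G)}$ has expectation at most $1$. By Markov's inequality, with probability $1-o(1)$ it is at most $e^{2\ell}$ for all strings at once.

The relative entropy of $V_j+\sigma G$ with respect to $\sigma G$ is $\|V_j\|_2^2/(2\sigma^2)$. The Gibbs variational inequality therefore gives, for every vector $V_j$,
\[
\E_G\,\psi_j(V_j+\sigma G)\le\log\E_Ge^{\psi_j(\sigma G)}+\|V_j\|_2^2/(2\sigma^2).
\]
Summing over $j$ and dividing by $mn$ yields
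\[
2\aip{s,CH'}-\|CH'\|^2\le2K^2(2+5/2)/\sigma^2=9K^2/\sigma^2 .
\]
Replacing $H'$ by $H$ costs $O(1/n)$.

(c) Fix a string, $l$, $\phi$, and a sign for each $i$. The signed sum over $(i,j)$ has $mn$ independent centered terms, each ranging over an interval of length at most $2D^D$. By Hoeffding's inequality, their average exceeds $2D^D/\sigma\le2/D$ with probability at most $e^{-2\ell}$. There are only $O_D(2^{\ell+n})$ choices.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clean}]
The restarts were counted above. Consider the convex potential
\[
\Psi(V)=\|s-CV\|^2+\tau\|V\|^2 .
\]
Initially $\Psi(V^0)\le\Delta^2/n-3\eps/4+5\tau=\Delta^2/n-\eps/2$. We show that $\Psi$ never increases.

\emph{Projection.} Let $V'$ be the projection of $V$ onto $\cK$, and let $R=V-V'$. Then $\aip{R,V'-Z}\ge0$ for all $Z\in\cK$. By convexity of $\Psi$,
\[
\Psi(V)-\Psi(V')\ge2\aip{R,C^\top CV'}+2\tau\aip{R,V'-C^\top s/\tau}.
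\]
Both terms are nonnegative, because $(I-C^\top C)V'$ and $C^\top s/\tau$ lie in $\cK$.

\emph{Subtraction.} By Jensen's inequality and \eqref{eq:pyth},
\[
\Psi(V-\Gamma^r_0)\le\Psi(V-H)\le\Psi(V)+2\aip{s,CH}-\|CH\|^2-\tau\|H\|^2 .
\]
We subtract only when $\tau\|H\|^2>10K^2/\sigma^2$. By Lemma~\ref{lem:event}(b), the right side is then at most $\Psi(V)$.
\end{proof}

\section{Finding an Aligned Tensor [Proof of Lemma~\ref{lem:diag}]}\label{app:diag}

Suppose the lemma fails. Then for every $D$ there are runs, with $n$ as large as we like, in which the event of Lemma~\ref{lem:event} holds and
\begin{equation}\label{eq:small}
\E_{ij}N^r_j[i]^2\le\zeta,\qquad\E_{ij}|\Gamma^r_{k,j}[i]|\le\zeta\qquad\text{for all }r\le D,\ 2\le k\le D .
\end{equation}
In the final pass of such a run, choose $(i,j)$ uniformly and define the random variables
\[
\nu=\nu_i,\qquad x=s_j(i),\qquad v=V_j[i],\qquad\mu_r=M^r_j[i],
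\]
with $\mu_r=0$ for $r>D$. The $2t$-th moments of $x$ and $v$ are at most $(bt)^t$ for $t\le D$. Also $|\mu_r|\le r$, and $\E\mu_r^2\le\|L^r\|^2\le(a+1)^2$. Lemma~\ref{lem:clean} says that
\begin{equation}\label{eq:close}
\E(x-v)^2\le\E\,d(\nu)^2-\eps/2 .
\end{equation}
We show that as $D\to\infty$, conditionally on $\nu$ and the $\mu_r$, the variable $v$ becomes Gaussian while $x$ keeps the law $\nu$. This will contradict \eqref{eq:close}.

\paragraph{Step 1: the normal equations as a Stein identity.}
Fix an integer $p\ge0$, a monomial $\phi$ in $\mu_1,\dots,\mu_{r_0}$, a round $r>r_0$, and a continuous function $\chi:\mathcal N_K\to[-1,1]$. Let $D$ be large in terms of these. Consider the vectors
\[
F_j=\sum_i\chi(\nu_i)\,\phi(M_j^1[i],\dots,M_j^{r_0}[i])\;\sigma^p\big\langle\He_p\big((V_j+\sigma G)/\sigma\big),w_i^{\otimes p}\big\rangle\;w_i .
\]
Each summand is $w_i$ times a polynomial of degree at most $D$, with coefficients $O_D(1)$, in linear forms of norm at most $1$. So in round $r$ we have $F_j=\Theta''\varphi_j$ with $\|\Theta''\|_F=O_D(n)$. By \eqref{eq:normal},
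\[
|\aip{V-H,F}|=n^{-3}|\ip{\Theta,\Theta''}|=O_D(n^{-1/2}).
\]
For each $D$ we choose a run with $n$ so large that all these errors are at most $1/D$.

Now expand $F$ by \eqref{eq:shift}. In $\aip{V,F}$ only the term $k=0$ survives. In $\aip{H,F}$ we use $\E_G[\ip{H_j,w_i}\ip{\He_k(G),w_i^{\otimes k}}]=\Gamma^r_{k,j}[i]$. The result is
\begin{equation}\label{eq:stein}
\Big|\E[\chi\phi\,v^{p+1}]-\sum_{k=0}^p\binom pk\sigma^k\,\E\big[\chi\phi\,v^{p-k}\,\Gamma^r_{k,j}[i]\big]\Big|\le\frac1D .
\end{equation}

\paragraph{Step 2: only the first-order term remains.}
The $L_3$ norm of $\chi\phi v^{p-k}$ is bounded independently of $r$ and $D$. By H\"older's inequality it suffices to estimate the factors $\sigma^k\Gamma^r_{k,j}[i]$ in $L_{3/2}$.

For $k=0$ the norm is at most $a/\sigma$, by \eqref{eq:sizes}. For $k\ge2$, interpolate between the $L_1$ bound in \eqref{eq:small} and the $L_2$ bound in \eqref{eq:sizes}. This bounds the norm by $\sigma^k\zeta^{1/3}\le1/\sigma$.

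For $k=1$ we have $\sigma\Gamma^r_{1,j}[i]=S^r_j[i]$, which is within $\sqrt\zeta+\sqrt\eta$ of $L^r_j[i]$ in $L_2$. It remains to account for clipping. Let $(\lambda_l,y_l)$ be the eigenpairs of $L^r_j$. The matrix $(\ip{w_i,y_l}^2)_{i,l}$ has row and column sums at most $1$, so Jensen's inequality gives
\[
\sum_i\big|L^r_j[i]-M^r_j[i]\big|^{3/2}\le\sum_{l:\,|\lambda_l|>r}|\lambda_l|^{3/2}\le r^{-1/2}\|L^r_j\|_F^2 .
\]
Thus $L^r_j[i]$ is within $(a+1)^{4/3}r^{-1/3}$ of $\mu_r$ in $L_{3/2}$. Substituting into \eqref{eq:stein}, we get
\begin{equation}\label{eq:stein2}
\limsup_{D\to\infty}\big|\E[\chi\phi\,(v^{p+1}-p\mu_rv^{p-1})]\big|\le c_{p,\phi}\,r^{-1/3},
\end{equation}
where $c_{p,\phi}$ does not depend on $r$.

\paragraph{Step 3: passing to the limit.}
The space $\mathcal N_K$ is compact in the $W_2$ metric, and $d(\cdot)$ is continuous on it. The laws of $(\nu,x,v,\mu_1,\mu_2,\dots)$ are tight in the product topology, so they converge along a subsequence of values of $D$. We keep the same letters for the limit. The moment bounds give uniform integrability, so \eqref{eq:close}, \eqref{eq:stein2} and $\E\mu_r^2\le(a+1)^2$ hold in the limit.

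Let $\cG$ be the $\sigma$-algebra generated by $\nu$ and all the $\mu_r$. A subsequence of $(\mu_r)$ converges weakly in $L_2$ to a $\cG$-measurable variable $\mu$. Letting $r\to\infty$ along it in \eqref{eq:stein2} gives
\[
\E[\chi\phi\,(v^{p+1}-p\mu v^{p-1})]=0\qquad\text{for all }p,\chi,\phi .
\]
The functions $\chi\phi$ are bounded, closed under multiplication, and generate $\cG$. By the functional monotone class theorem, $\E[v\mid\cG]=0$ and
\[
\E[v^{p+1}\mid\cG]=p\mu\,\E[v^{p-1}\mid\cG]\qquad(p\ge1).
\]
In particular $\mu\ge0$, and the conditional moments of $v$ are those of $N(0,\mu)$. A Gaussian law is determined by its moments, so $v$ has conditional law $N(0,\mu)$.

In the same way, Lemma~\ref{lem:event}(c) gives $\E[f_l(x)\mid\cG]=\int f_l\,d\nu$ for every $l$. So $x$ has conditional law $\nu$. Given $\cG$, the pair $(x,v)$ is therefore a coupling of $\nu$ with a centered Gaussian. Hence $\E[(x-v)^2\mid\cG]\ge d(\nu)^2$, which contradicts \eqref{eq:close}.\qed

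\section{Rounding an Aligned Tensor [Proof of Lemma~\ref{lem:round}]}\label{app:round}

The next lemma is the Gaussian contraction argument of \cite{MSS}. A \emph{leading eigenvector} is a unit eigenvector whose eigenvalue has the largest modulus.

\begin{lemma}\label{lem:contract}
Let $T$ be a symmetric tensor of order $k\ge3$ whose flattening has operator norm at most $\Lambda$. Let $u$ be a unit vector, $\iota>0$, and $\Xi$ a tensor of order $k-2$ with independent standard Gaussian entries. With probability at least $n^{-O(1+\Lambda^2/\iota^2)}$, a leading eigenvector $x$ of the matrix $T(\Xi)$ satisfies
\[
|T(u^{\otimes(k-2)},x,x)|\ge|T(u^{\otimes k})|-\iota .
\]
\end{lemma}

\begin{proof}
For symmetric $n\times n$ matrices $B_\alpha$ and independent standard Gaussians $g_\alpha$, one has $\E\|\sum g_\alpha B_\alpha\|_\op\le(2\log(2n)\|\sum B_\alpha^2\|_\op)^{1/2}$ \cite{Tropp}. Hence $\E\|T(\Xi)\|_\op\le R:=\Lambda\sqrt{2\log(2n)}$.

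Write $\Xi=g\,u^{\otimes(k-2)}+\Xi'$, where $g$ is standard Gaussian and independent of $\Xi'$. By Jensen's and Markov's inequalities, $\|T(\Xi')\|_\op\le2R$ with probability at least $1/2$. Independently, $g\ge4R/\iota$ with probability $n^{-O(1+\Lambda^2/\iota^2)}$. On both events, the inequality $|x^\top T(\Xi)x|\ge|u^\top T(\Xi)u|$ gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Symmetrize $T$ and scale it so that $\|T\|_F^2=n$. This does not decrease the alignment. For suitable signs, $Z=\sum_i\pm w_i^{\otimes k}$ satisfies $\ip{T,Z}\ge\xi n$.

For an orthogonal $Q$ with columns $q_l$, define $\Pi_QT=\sum_lq_l\otimes q_l\otimes T(q_l,q_l)$. This is an orthogonal projection on tensors. The tensor $Z$ is the image of $\sum_i\pm e_i^{\otimes k}$ under the contraction $C^\top$ applied in each mode. It follows that
\begin{equation}\label{eq:Z}
\|\Pi_QZ\|_F^2\le\sum_{i,l}(CQ)_{il}^4,\qquad \|Z-P^{\otimes k}Z\|_F\le k\sqrt{n-\mathrm{rank}\,P}
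\end{equation}
for every orthogonal projection $P$. The second bound is obtained by applying $P$ to one mode at a time.

\emph{Finding one basis.} Put $\alpha=(\xi/8k)^2$ and $\xi'=\alpha\xi^2/64$. We claim that from any symmetric $S$ with $\|S\|_F^2\le n$ and $\ip{S,Z}\ge\xi n/2$ we can find, with high probability, a basis with $\|\Pi_QS\|_F^2\ge\xi'n$.

At most $\alpha n$ singular values of the flattening of $S$ exceed $\alpha^{-1/2}$. Suppose $q_1,\dots,q_l$ have been chosen, with $l<\alpha n$. Let $P$ project onto the orthogonal complement of these vectors and of the left singular vectors with large singular values. Then the flattening of $S'=P^{\otimes k}S$ has norm at most $\alpha^{-1/2}$. By \eqref{eq:Z},
\[
\ip{S',Z}\ge\xi n/2-k\sqrt{2\alpha}\,n\ge\xi n/4 .
\]
So some $|S'[i]|\ge\xi/4$. Apply Lemma~\ref{lem:contract} to $S'$ with $u=w_i/\|w_i\|_2$ and $\iota=\xi/8$. Polynomially many trials produce a unit vector $q_{l+1}$ in the range of $P$ with $\|S(q_{l+1},q_{l+1})\|_F\ge\xi/8$, a condition that we can test. After $\lceil\alpha n\rceil$ steps, complete the basis arbitrarily. This proves the claim. If some step fails, we complete the basis at once.

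\emph{Iterating.} We now argue as in the weak regularity lemma \cite{FK}. Let $T_0=T$. Obtain $Q_t$ from $T_t$ by the procedure above, and let $T_{t+1}$ be the symmetrization of $T_t-\Pi_{Q_t}T_t$. As long as $\ip{T_t,Z}\ge\xi n/2$, each step lowers $\|T_t\|_F^2$ by at least $\xi'n$. So $\ip{T_t,Z}$ falls below $\xi n/2$ within $1/\xi'$ steps.

Some step therefore lowers this inner product by at least $\xi\xi'n/2$. The decrease equals $\ip{T_t,\Pi_{Q_t}Z}\le\sqrt n\,\|\Pi_{Q_t}Z\|_F$. By \eqref{eq:Z}, that step has $\sum_{i,l}(CQ_t)_{il}^4\ge(\xi\xi'/2)^2n$. We return a uniformly random one of the first $\lceil1/\xi'\rceil$ bases.
\end{proof}

\section{Estimating the Mixing Matrix [Proof of Theorem~\ref{thm:error}]}

In this appendix $O(\cdot)$ hides constants depending only on $K$, and $\tau$ is a sufficiently small multiple of $\gamma\eps$. Pair the samples and replace each pair by its difference divided by $\sqrt2$. This makes the sources symmetric, halves their fourth cumulants, and increases $\rho$ by a factor of at most $\sqrt2$. Let $\lambda^*_i$ be the new fourth cumulants, so that $|\lambda^*_i|\ge\gamma/2$.

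\subsection{Whitening}
Factor $Y=\hat LW$ with $W$ isotropic. Write $A^{-1}\hat L=SU^\top$ with $S\succeq0$ and $U$ orthogonal. Measure distances between arrays by $(\hE\|\cdot\|_2^2)^{1/2}$. By the extremal property of the polar decomposition, $U^\top W$ is a nearest isotropic array to $A^{-1}Y=SU^\top W$, and its distance is $\|S-I\|_F$.

With high probability $s$ is within $\tau$ of an isotropic array. Hence $\|S-I\|_F\le\rho+\tau$, and $W$ is within $2\rho+\tau$ of $X:=Us$. For any orthogonal $\hat U$, the matrix $\hat A=\hat L\hat U$ satisfies
\[
\|A^{-1}\hat A-P\|_F\le\|S-I\|_F+\|\hat U-UP\|_F .
\]
It therefore suffices to find $\hat U$ with $\min_P\|\hat U-UP\|_F^2=O(\cE)$, where $\cE=(\rho^2+\tau^2)/\gamma^2$. Let $u_i$ denote the columns of $U$.

\subsection{The convex program}
The variables are an array $Z$, a matrix $Q$ with columns $q_k$, and scalars $\lambda_k$. Write
\[
T=\sum_k\lambda_kq_k^{\otimes4},\qquad\psi_j=\big(1,\,Z_j,\,\He_2(Z_j),\,\He_3(Z_j),\,\He_4(Z_j)-T\big).
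\]
For a constant $B=B(K)$, impose the constraints
\begin{gather}
Q^\top Q=QQ^\top=I,\qquad\lambda_k^2\le B,\notag\\
\big\|\hE[\He_3(Z_j)\otimes Z_j]-T\big\|_F^2\le\tau^2,\label{eq:cum}\\
\hE\,\psi_j\psi_j^\top\preceq BI .\label{eq:gram}
\end{gather}
The last constraint is encoded by equating the difference of its two sides to the Gram matrix of auxiliary variables. Among pseudo-expectations of a large constant degree that satisfy the constraints, minimize $\pE\,\hE\|Z_j-W_j\|_2^2$.

With high probability the true solution $(X,U,\lambda^*)$ is feasible; call its tensor $T^*$. To see this, we may take $U=I$ by rotation invariance. In expectation, the tensor in \eqref{eq:cum} vanishes. Each entry of $\psi_j$ is a product of centered functions of distinct coordinates. Entries that involve different sets of coordinates are thus orthogonal, and each set is shared by $O(1)$ entries. So $\E\psi_j\psi_j^\top\preceq BI/2$ for a suitable $B$. Polynomially many samples transfer both facts to the empirical averages. By optimality,
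\[
\pE\,\hE\|Z_j-X_j\|_2^2=O(\rho^2+\tau^2).
\]

\begin{lemma}\label{lem:ident}
Let $\eta_i=1-\pE\sum_k\ip{u_i,q_k}^4$. Then $\sum_i\eta_i=O(\cE)$.
\end{lemma}

\begin{proof}
Each inequality below is derived by a sum-of-squares argument of constant degree. First, if $\hE\psi_j\psi_j^\top\preceq BI$ and $y=\hE\,t_j\psi_j$ for scalars $t_j$, then
\[
\|y\|_2^2=\hE\,t_j\ip{\psi_j,y}\le\tfrac B2\hE t_j^2+\tfrac12\|y\|_2^2 .
\]
This gives Bessel's inequality,
\begin{equation}\label{eq:bessel}
\|\hE\,t_j\psi_j\|_2^2\le B\,\hE t_j^2 .
\end{equation}
Next, for a unit vector $x$, Cauchy--Schwarz gives $T(x^{\otimes4})^2\le\sum_k\lambda_k^2\ip{q_k,x}^6\le B$. Also $\ip{Z_j,x}^4$ is the inner product of $\psi_j$ with $(3+T(x^{\otimes4}),0,6x^{\otimes2},0,x^{\otimes4})$. So \eqref{eq:gram} yields $\hE\ip{Z_j,x}^8=O(1)$. The same facts hold for $X$.

Let $x_1,\dots,x_n$ be either of the bases $(q_k)$ and $(u_k)$. Put $h(t)=t^3-3t$ and
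\[
p_{jk}=\ip{Z_j,x_k}^2+\ip{Z_j,x_k}\ip{X_j,x_k}+\ip{X_j,x_k}^2-3 .
\]
By \eqref{eq:cum}, up to errors whose squared norms sum to at most $4\tau^2$,
\[
(T-T^*)(x_k^{\otimes3})=\hE\big[h(\ip{Z_j,x_k})(Z_j-X_j)\big]+\hE\big[\ip{Z_j-X_j,x_k}\,p_{jk}X_j\big].
\]
The tensors $x_k^{\otimes3}$ are orthonormal. So by \eqref{eq:bessel}, the squared norms of the first terms sum to at most
\[
\|\hE\,\He_3(Z_j)\otimes(Z_j-X_j)\|_F^2\le B\,\hE\|Z_j-X_j\|_2^2 .
\]
For the second terms, let $M=\hE\,p_{jk}^2\He_2(X_j)$. By \eqref{eq:bessel}, $\|M\|_F^2\le B\,\hE p_{jk}^4=O(1)$. Hence for every $y$,
\[
\hE\ip{p_{jk}X_j,y}^2=\|y\|_2^2\,\hE p_{jk}^2+y^\top My\le\big(\hE p_{jk}^2+\tfrac12+\tfrac12\|M\|_F^2\big)\|y\|_2^2\le O(1)\|y\|_2^2 .
\]
So \eqref{eq:bessel} also holds with $p_{jk}X_j$ in place of $\psi_j$ and a larger constant. The $k$th second term therefore has squared norm at most $O(1)\,\hE\ip{Z_j-X_j,x_k}^2$. Summing over $k$ gives
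\[
\pE\sum_k\|(T-T^*)(x_k^{\otimes3})\|_2^2=O(\rho^2+\tau^2).
\]

Let $R_{ik}=\ip{u_i,q_k}$. Applying this bound to each basis, and expanding in the other one, we obtain
\[
\pE\sum_{i,k}R_{ik}^2\big[(\lambda_k-\lambda_i^*R_{ik}^2)^2+(\lambda_i^*-\lambda_kR_{ik}^2)^2\big]=O(\rho^2+\tau^2).
\]
Now $\lambda_i^*(1-R_{ik}^4)=(\lambda_i^*-\lambda_kR_{ik}^2)+R_{ik}^2(\lambda_k-\lambda^*_iR_{ik}^2)$ and $R_{ik}^4\le1$. Since $(1-R_{ik}^2)^2\le(1-R_{ik}^4)^2$, it follows that
\[
\pE\sum_{i,k}R_{ik}^2(1-R_{ik}^2)^2=O(\cE).
\]
Finally, fix $i$ and put $t_k=R_{ik}^2$, so that $\sum_kt_k=1$. Then
\[
2\sum_kt_k(1-t_k)^2-\Big(1-\sum_kt_k^2\Big)=\sum_{k,l,l'\text{ distinct}}t_kt_lt_{l'},
\]
which is a sum of squares. The lemma follows.
\end{proof}

\subsection{Rounding}
Let $F=\pE\sum_kq_k^{\otimes4}$ and $F^*=\sum_iu_i^{\otimes4}$. For a unit vector $x$, the matrix $F(x,x)$ is positive semidefinite with trace $1$. Moreover $\|F(x)\|_F^2\le\pE\|\sum_k\ip{q_k,x}q_k^{\otimes3}\|_F^2=1$. Thus the flattening of $F$ has norm at most $1$, and $\|F\|_F^2\le n$. By Lemma~\ref{lem:ident}, $\ip{F,F^*}\ge n-O(\cE)$.

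\paragraph{Candidates.}
Repeat the following polynomially many times. Take a leading eigenvector $x$ of $F(\Xi)$ for a Gaussian $\Xi$, and add a leading eigenvector $v$ of $M=F(x,x)$ to a list.

Suppose $\eta_i\le0.01$. By Lemma~\ref{lem:contract}, with high probability some trial has $u_i^\top Mu_i\ge0.9$. The restriction of $M$ to $u_i^\perp$ then has norm at most $0.1$. For every unit $y\perp u_i$, Cauchy--Schwarz gives
\[
(y^\top Mu_i)^2\le F(x^{\otimes4})\,F(u_i,u_i,y,y)\le\eta_i .
\]
Projecting the eigenvector equation onto $u_i^\perp$ shows that $1-\ip{v,u_i}^2\le\eta_i/0.8^2$. Consequently, for every $i$ the list contains some $v_i$ with $1-\ip{v_i,u_i}^2\le100\eta_i$. This is trivial when $\eta_i>0.01$.

\paragraph{Weights.}
Over matrices $P_v\succeq0$ indexed by the list and satisfying $\sum_vP_v=I$, maximize $\ip{F,J}$, where $J=\sum_vP_v\otimes vv^\top$. Every feasible point has $\|J\|_F^2\le\sum_{v,v'}\ip{P_v,P_{v'}}=n$.

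With $M_i=F(u_i,u_i)$ we have
\[
1-v_i^\top M_iv_i=\|(I-v_iv_i^\top)M_i^{1/2}\|_F^2\le2\eta_i+2\|u_iu_i^\top-v_iv_i^\top\|_\op^2=O(\eta_i).
\]
So the choice $P_v=\sum_{i:v_i=v}u_iu_i^\top$ has value $n-O(\cE)$. The optimal $J$ therefore satisfies $\ip{F,J+F^*}\ge2n-O(\cE)$. All three tensors have squared norm at most $n$, which forces $\ip{J,F^*}\ge n-O(\cE)$. In terms of $\pi_{iv}=u_i^\top P_vu_i$, this says
\begin{equation}\label{eq:transport}
\sum_{i,v}\pi_{iv}\|u_iu_i^\top-vv^\top\|_F^2=O(\cE),\qquad\sum_v\pi_{iv}=1,\qquad\sum_i\pi_{iv}=\mathrm{tr}\,P_v .
\end{equation}

\paragraph{Selection.}
By \eqref{eq:transport}, the points $vv^\top$ with weights $\mathrm{tr}\,P_v$ have a clustering with $n$ centers and $k$-means cost $O(\cE)$. Local search finds, in polynomial time, $n$ of the points whose cost as centers is within a constant factor of the optimum \cite{Kanungo}. Call them $\hat v_l\hat v_l^\top$. The triangle inequality and \eqref{eq:transport} give
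\[
\sum_i\min_l\|u_iu_i^\top-\hat v_l\hat v_l^\top\|_F^2=O(\cE).
\]
All but $O(\cE)$ indices $i$ have a center within distance $1/2$. These centers are distinct, because the points $u_iu_i^\top$ are $\sqrt2$ apart. Matching the remaining indices arbitrarily shows that the matrix with columns $\hat v_l$ is within $O(\sqrt{\cE})$ of some $UP$ in Frobenius norm. Its nearest orthogonal matrix is the required $\hat U$.\qed

\end{document}
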